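\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cost}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The cost of fast global null controllability for a viscous Burgers' equation with an uncontrolled wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the viscous Burgers' equation $y_t+yy_x-y_{xx}=u(t)$ on $[0,1]$, with a boundary control at $x=0$ and the condition $y(t,1)=0$. Marbach proved that every initial data can be driven to zero in any time $T>0$, although a boundary layer forms at $x=1$. We determine how large the pressure-like control $u$ has to be when the size of the boundary control is unconstrained. For every non-constant initial data in $L^2(0,1)$, the infimum of $\|u\|_{L^\infty}$ is of exact order $T^{-18/7}$ as $T\to0$. The upper bound is uniform over all initial data. In fixed time and with a small viscosity $\varepsilon$, the cost for non-constant data is of order $\varepsilon^{-4/7}$. The construction removes the boundary layer by steady streaming. The lower bound relies on Harnack's inequality and on a Phragm\'en--Lindel\"of argument.
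\end{abstract}

\section{Introduction}

\subsection{The system and the main result}

For $T>0$ and $y_0\in L^2(0,1)$, we study the controlled system
\begin{equation}\label{burgers}
\left\{
\begin{array}{rll}
y_t+yy_x-y_{xx}&=u(t)&\quad\text{in }(0,T)\times(0,1),\\
y(t,0)&=v(t)&\quad\text{in }(0,T),\\
y(t,1)&=0&\quad\text{in }(0,T),\\
y(0,x)&=y_0(x)&\quad\text{in }(0,1).
\end{array}
\right.
\end{equation}
Given $u\in L^\infty(0,T)$ and $v\in H^{1/4}(0,T)$, it has a unique solution in $X=L^2(0,T;H^1(0,1))\cap C^0([0,T];L^2(0,1))$. We call the endpoint $x=1$ the \emph{wall}. The main theorem of Marbach's paper~\cite{M14} says that
\[
\Cost(y_0,T)=\inf\big\{\|u\|_{L^\infty(0,T)}\ :\ y(T,\cdot)=0\text{ for some }v\in H^{1/4}(0,T)\big\}
\]
is always finite. We find its order of magnitude.

\begin{theorem}\label{thm}
\textup{(i)} There exists $C>0$ such that, for all $T\in(0,1]$ and all $y_0\in L^2(0,1)$, system~\eqref{burgers} can be driven to $y(T,\cdot)=0$ by controls $u\in L^\infty(0,T)$ and $v\in H^{1/4}(0,T)$ satisfying
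\[
\|u\|_{L^\infty}\le C\,T^{-18/7},\qquad \|v\|_{L^\infty}\le C\,T^{-9/7}.
\]
\textup{(ii)} Let $y_0\in L^2(0,1)$ be non-constant. There exist $c,T_0>0$, depending on $y_0$, such that
\[
\Cost(Ay_0,T)\ge c\,T^{-18/7}\qquad\text{for all }T\le T_0\text{ and all }A\ge1.
\]
\end{theorem}

No bound on $v$ is assumed in (ii). This part applies in particular to every nonzero element of $H^1_0(0,1)$.

\subsection{The price of the boundary layer as a motivation}

The scaling $\bar y(t,x)=\varepsilon y(\varepsilon t,x)$, $\bar u(t)=\varepsilon^2u(\varepsilon t)$ turns the equation into
\begin{equation}\label{eps}
\bar y_t+\bar y\bar y_x-\varepsilon\bar y_{xx}=\bar u(t).
\end{equation}
By~\cite[Section 2]{M14}, the hyperbolic limit system is null controllable in any time, for $BV$ data, with bounded controls. This suggests a cost $T^{-2}$ for~\eqref{burgers}. The viscous proof in~\cite{M14} gives much larger controls. It leaves a boundary residue of size about $\varepsilon$, which must then enter the ball where local controllability is known. The radius of that ball is $e^{-C/T}$, so the resulting controls are exponentially large in $1/T$.

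One may therefore ask whether the boundary layer really has a price. Theorem~\ref{thm} shows that it does, and that the price is polynomial. Applying the theorem with the time $\varepsilon T$ and $A=1/\varepsilon$ gives the following statement.

\begin{corollary}
Fix $T>0$ and a non-constant $\bar y_0\in L^2(0,1)$. Consider~\eqref{eps} with $\bar y(t,1)=0$ and an arbitrary $H^{1/4}$ control at $x=0$. As $\varepsilon\to0$, the infimum of $\|\bar u\|_{L^\infty}$ over the controls driving $\bar y_0$ to zero in time $T$ stays between two positive multiples of $\varepsilon^{-4/7}$.
\end{corollary}

In particular, there is no time in which null controllability holds with $\bar u$ bounded uniformly in the viscosity.

\subsection{Previous works}

We start with positive results. Local controllability is due to Fursikov and Imanuvilov~\cite{FI}. Chapouly~\cite{Ch} introduced the control $u(t)$ and obtained small time global controllability with controls at both ends. Coron and Xiang~\cite{CX} proved small time stabilization with these three controls. Marbach~\cite{M14} removed the control at $x=1$, and Robin~\cite{R} extended his theorem to the fluxes $|y|^\gamma$ with $\gamma>3/2$.

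Both controls in~\eqref{burgers} are needed. Without $u$, small time global null controllability fails~\cite{FG,GI}. Without $v$, local null controllability fails, in small time~\cite{M18} and in finite time~\cite{NT}.

Concerning costs, Glass and Guerrero~\cite{GG} showed that two boundary controls reach nonzero constants, in a large enough time, uniformly in the viscosity. See also L\'eautaud~\cite{Le} for general fluxes, and Laheurte~\cite{La} for the linearization at a shock. We know of no earlier polynomial upper bound for $\Cost(y_0,T)$, and of no lower bound beyond the inviscid scaling.

The model~\eqref{burgers} was motivated by Lions' controllability problem for the Navier--Stokes equations. After the case of slip conditions~\cite{CMS}, solutions for no-slip walls have recently appeared in preprints by Huang, Liu and Zhuo~\cite{HLZ} and by Liao, L\"u, Wang and Zhang~\cite{LLWZ}. Their main theorems are qualitative. Both works use the mean flow created by fast oscillations, and \cite{LLWZ} uses it precisely to handle the wall. One of our stages rests on the same classical effect, called steady streaming, which Fokas and Stuart~\cite{FS} studied for Burgers' equation on a half-line.

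\subsection{Strategy and origin of the exponent}

Throughout the paper we set
\begin{equation}\label{scales}
\theta=T^{9/7},\qquad k=T^{-6/7},\qquad N=T^{-3/7}.
\end{equation}
These scales satisfy
\begin{equation}\label{relations}
N=\theta^2T^{-3}=k^2\theta=T^3k^4,\qquad \theta^{-2}=k^3=T^{-18/7}.
\end{equation}
We work in the frame of the fluid, where the wall moves with acceleration $u$. After a waiting period, the motion has four stages.

\medskip
\textbf{Hyperbolic stage}: As in~\cite{M14}, the initial data is flushed. We do this in time $\theta$, at cost $\theta^{-2}$. A residue remains near the wall.

\textbf{Streaming stage}: An oscillating layer of thickness $1/k$ pushes the wall past the residue, at cost $k^3$. What is left has size $e^{-CN}$. This is still far larger than $e^{-C/T}$.

\textbf{Filtering stage}: We cancel all frequencies below $C/T$ in this remainder. We use a small source behind the wall, together with a small perturbation injected through $x=0$ during the hyperbolic stage. They exceed the remainder by a factor of at most $\exp(C\theta^2/T^3)$.

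\textbf{Parabolic stage}: The state now has size $e^{-C/T}$, and local controllability applies.

\medskip
The exponent comes from a competition. Flushing in a time $\theta$ costs $\theta^{-2}$. But if the fluid next to the wall has been in the domain for a time $\theta$, and is to be exactly at rest at time $T$, it can only carry layers thinner than $(T^3/\theta)^{1/2}$. Stopping the wall with such layers costs $(\theta/T^3)^{3/2}$. The two costs agree when $\theta=T^{9/7}$.

Sections~\ref{sec.hyp} to~\ref{sec.par} prove part (i) of Theorem~\ref{thm}. Section~\ref{sec.low} proves part (ii) and is independent of them. The time $T$ is always small. The letter $P$ denotes a positive quantity bounded by $CT^{-C}$, which may change from line to line. Thus $\log P\le o(N)$. We write $G(t,\xi)$ for the heat kernel on $\R$, extended by zero for $t\le0$, and we call solutions of the heat equation \emph{caloric}.

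\subsection{The Cole--Hopf transform in the frame of the fluid}

Let $b\in W^{2,\infty}$ on a compact time interval. We say that $(b,\psi)$ is \emph{admissible} if $(t,s)\mapsto\psi(t,b(t)+s)$ belongs to $L^2_tH^2(0,1)\cap H^1_tL^2(0,1)$, is positive for $0\le s\le1$, and
\begin{equation}\label{wall}
\psi_t=\psi_{\xi\xi}\ \text{ for }b(t)<\xi<b(t)+1,\qquad 2\psi_\xi+\dot b\,\psi=0\ \text{ at }\xi=b(t).
\end{equation}

\begin{lemma}\label{lem.frame}
If $(b,\psi)$ is admissible, then
\begin{equation}\label{transform}
y(t,x)=\dot b(t)+2\frac{\psi_\xi}{\psi}\big(t,b(t)+1-x\big)
\end{equation}
belongs to $X$ and solves~\eqref{burgers} with $u=\ddot b$ and some $v\in H^{1/4}$. Conversely, if $y\in X$ solves~\eqref{burgers} with $u\in L^\infty$, and $\ddot b=u$, then \eqref{transform} holds for an admissible pair $(b,\psi)$. In both cases, the function
\begin{equation}\label{defz}
z(t,s)=\psi(t,b+|s|)\exp\Big(\frac{\dot b\,|s|}{2}+\frac14\int^t\dot b^2\Big)
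\end{equation}
solves $z_t=z_{ss}+\frac12u(t)|s|z$ for $|s|<1$.
\end{lemma}

\begin{proof}
Direct computations show that \eqref{wall} is equivalent to the equation for the even function $z$, and that it implies the equation for $y$. At $s=1$, the traces of $\psi$ and $\psi_\xi$ are in $H^{3/4}$ and $H^{1/4}$, so $v\in H^{1/4}$.

Conversely, the odd function $Y(t,s)=\operatorname{sgn}(s)\,y(t,1-|s|)$ satisfies $Y_t=(Y_s+Y^2/2+u|s|)_s$ on $(-1,1)$. Hence there is an even function $\ell$ with $2\ell_s=Y$ and $2\ell_t=Y_s+Y^2/2+u|s|$. It lies in $L^2_tH^2\cap H^1_tL^2$, so it is continuous. We take $z=e^\ell$ and define $\psi$ by~\eqref{defz}.
\end{proof}

We may prescribe $b$ and solve for $\psi$. We may also prescribe a smooth positive caloric function $\psi$, and read the wall condition as the differential equation $\dot b=-2\psi_\xi/\psi$. Since $-2\psi_\xi/\psi$ solves Burgers' equation without source, we then have
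\begin{equation}\label{accel}
u=\ddot b=-2\,\partial_\xi^3\log\psi\,(t,b(t)).
\end{equation}

We need two more tools. First, let $g$ be caloric for $\xi>b(t)$, with $2g_\xi+\dot bg=-j(t)$ at the wall. For a weight $\gamma(\xi)$ such that $g\gamma$ decays to the right, an integration by parts gives
\begin{equation}\label{energy}
\frac{d}{dt}\int_b^\infty(g\gamma)^2+2\int_b^\infty\big((g\gamma)_\xi\big)^2=2\int_b^\infty g^2\gamma_\xi^2+j\,g\gamma^2\big|_{\xi=b}.
\end{equation}
The speed of the wall does not appear. We will use exponential weights, following Davies~\cite{D}.

Second, we recall the local inequality of Li and Yau~\cite{LY}. If $\psi>0$ is caloric on $(t-\rho^2,t]\times(\xi-\rho,\xi+\rho)$, then $(\psi_\xi/\psi)^2-2\psi_t/\psi\le C\rho^{-2}$ at $(t,\xi)$. If such a cylinder of radius $\rho(t)$ is available along a path $\xi(t)$, this gives Harnack's inequality in the form
\begin{equation}\label{harnack}
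\psi(t',\xi(t'))\le\psi(t'',\xi(t''))\,\exp\Big(C\int_{t'}^{t''}\big(\dot\xi^2+\rho^{-2}\big)dt\Big),\qquad t'\le t''.
\end{equation}

\section{Hyperbolic stage and creation of the residue}\label{sec.hyp}

For convenience, we build the control on $[-T,3T]$. The construction involves three large constants $m$, $\Lambda$ and $D$, independent of $T$ and $y_0$. Estimates may depend on them unless their constants are called \emph{absolute}. They never depend on $y_0$.

\subsection{Waiting}

On $[-T,0]$ we take $u=v=0$. This gives the classical bound (compare~\cite{Co})
\begin{equation}\label{universal}
\|y(0,\cdot)\|_{L^\infty}\le1/T.
\end{equation}
Indeed, at any time $t'>-T$ the state is Lipschitz and vanishes at both ends. It therefore lies between $(x-1)/\tau$ and $x/\tau$ for some $\tau>0$. By the comparison principle~\cite[Lemma 1]{M14}, it stays between the solutions $(x-1)/(t-t'+\tau)$ and $x/(t-t'+\tau)$. We let $t'\to-T$.

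\subsection{Flushing}

Let $b_0(0)=-3$ and $\dot b_0(0)=0$. Take $\ddot b_0=12\theta^{-2}$ on $(0,\theta/2)$, $\ddot b_0=-12\theta^{-2}$ on $(\theta/2,\theta)$, and $\ddot b_0=0$ afterwards. Then $0\le\dot b_0\le6/\theta$, and $b_0=0$ for $t\ge\theta$. Define
\[
\psi_0(\xi)=\exp\Big(-\frac12\int_0^{-2-\xi}y(0,x)\,dx\Big)\ \text{ on }[-3,-2],\qquad\psi_0=1\ \text{ on }[-2,\infty).
\]

Set $\lambda=\Lambda/T^2$. Let $\mathcal B$ be the space of real functions in $L^2(\R)$ with spectrum in $[-\sqrt\lambda,\sqrt\lambda]$, with the $L^2$ norm. The injected perturbation is a function $r_0\in\mathcal B$, which will be chosen in Section~\ref{sec.filter}. We put $r(t)=G(t)*r_0$, so that $|\partial_\xi^jr|\le P\|r_0\|$ for $j\le3$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ for $\xi\le-2$ and to $1$ for $\xi\ge-1$. Let $\phi$ solve, on the half-line $\xi>b_0(t)$,
\begin{equation}\label{defphi}
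\phi_t=\phi_{\xi\xi},\qquad(2\phi_\xi+\dot b_0\phi)|_{\xi=b_0}=0,\qquad\phi(0)=\psi_0+\chi r_0.
\end{equation}
In the variable $\xi-b_0(t)$, this is a linear Robin problem with Lipschitz coefficients, and $\phi-1\in L^2_tH^2\cap H^1_tL^2$. For $t\ge\theta$, we extend $\phi$ to an even caloric function on $\R$. We write
\[
\phi=1+r+g,\qquad g=g^0+g^1,
\]
where $g^0$ does not depend on $r_0$ and $g^1$ is linear in $r_0$.

\begin{lemma}\label{lem.flush}
For $\theta\le t\le5\theta$ and $\xi_1\ge0$,
\begin{equation}\label{tail}
\|g^0(t)\|_{L^2(\xi_1,\infty)}\le Pe^{-\xi_1^2/20\theta},\qquad\|g^1(t)\|_{L^2(\xi_1,\infty)}\le P\|r_0\|e^{-\xi_1^2/20\theta}.
\end{equation}
Assume moreover that $\|r_0\|\le e^{-N}$. Then $\phi>0$ and $|2\phi_\xi/\phi|\le6/\theta$. On $[3\theta,5\theta]\times\R$, we have uniformly
\begin{equation}\label{slow}
\tfrac12\le\phi\le P,\qquad\partial_\xi^j\phi/\phi=o(k^j)\quad(j=1,2,3).
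\end{equation}
\end{lemma}

\begin{proof}
\textbf{Gaussian tails:}\quad We use~\eqref{energy} with $\gamma=e^{\kappa\xi}$, $\kappa\ge0$, which is justified by truncating the weight. Since $b_0\le0$, the boundary term is at most $j^2+\|g\gamma\|_{H^1}^2$. Hence, for $t\le1$, any solution of the problem considered in~\eqref{energy} satisfies
\begin{equation}\label{davies}
\|g(t)e^{\kappa\xi}\|_{L^2}\le2e^{\kappa^2t}\big(\|g(0)e^{\kappa\xi}\|_{L^2}+\|j\|_{L^2(0,t)}\big).
\end{equation}
Let $\phi^{\rm in}$ solve~\eqref{defphi} with the initial data $\psi_0-1$. This data is supported in $[-3,-2]$ and bounded by $e^{1/2T}$. We apply~\eqref{davies} with $\kappa+1/T$ in place of $\kappa$. For $\theta\le t\le T/2$, we obtain
\begin{equation}\label{forgotten}
\|\phi^{\rm in}(t)e^{\kappa\xi}\|_{L^2(0,\infty)}\le2e^{\kappa^2t-1/T}.
\end{equation}
The function $g-\phi^{\rm in}$ has initial data $(\chi-1)r_0$, supported in $\xi\le-1$, and boundary source $j=\dot b_0+\dot b_0r+2r_\xi$. Applying~\eqref{davies} to its two parts and choosing $\kappa=\xi_1/10\theta$ gives~\eqref{tail}.

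\medskip
\textbf{Pointwise bounds:}\quad Since $\dot b_0\ge0$, positive constants are subsolutions of~\eqref{defphi}. Thus $\phi>0$. The caloric functions $6\theta^{-1}\phi\pm2\phi_\xi$ are nonnegative at $t=0$ by~\eqref{universal}, and at the wall by~\eqref{defphi}. So they are nonnegative everywhere.

The solution of~\eqref{defphi} with initial data $1$ is at least $1$. By~\eqref{davies} and~\eqref{forgotten}, its distance to $\phi$ in $L^2$ at time $\theta$ is $O(e^{-N})$. The smoothing effect of the heat equation and~\eqref{tail} then give $\frac12\le\phi\le P$ on $[2\theta,5\theta]\times\R$.

For $t\ge3\theta$, we write $\partial_\xi^j\phi(t)=\partial_\xi^jG(\theta)*\phi(t-\theta)$ and split the integral at distance $N^{1/4}\theta^{1/2}$. This gives
\[
|\partial_\xi^j\phi|\le C(N^{1/4}\theta^{-1/2})^j\phi+Pe^{-\sqrt N/8}.
\]
Since $N^{1/4}\theta^{-1/2}=kN^{-1/4}$, estimate~\eqref{slow} follows.
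\end{proof}

On $[0,3\theta]$ we use the pair $(b_0,\phi)$. It starts from the state $y(0,\cdot)$, whatever $r_0$ is. If $\|r_0\|\le e^{-N}$, it is admissible, with $|u|\le12\theta^{-2}$ and $|v|\le12\theta^{-1}$.

\section{Streaming stage and removal of the residue}\label{sec.stream}

\subsection{An explicit wave packet}

We set
\[
d=Dk\theta,\qquad n=d^2/\theta=D^2N,\qquad k_1=mn/d=mDk,
\]
and use the variables $\tau=(t-3\theta)/\theta\in[0,2]$ and $\eta=\xi/d$. With $\kappa_0=m+1+i(m-1)$, let
\[
W=\frac{e^{n\Sigma}}{\sqrt{1-i\tau/m}},\qquad\Sigma=\frac{-\kappa_0\eta+\kappa_0^2\tau+i\eta^2/4m}{1-i\tau/m}-\frac m2 .
\]
One checks that $\Sigma_\tau=\Sigma_\eta^2$ and that $W$ is caloric in $(t,\xi)$. Since $\kappa_0^2=4m+2i(m^2-1)$, we have
\[
\re\Sigma=\frac{4m\tau-2(m-\frac1m)\tau^2-\big(m+1-\tau+\frac\tau m\big)\eta-\frac{\tau\eta^2}{4m^2}}{1+\tau^2/m^2}-\frac m2 .
\]
For large $m$ and all $\eta\ge-1$, it follows that $\re\Sigma_\eta\le-2m/3$ and $|\Sigma_\eta|\le2m+|\eta|$. For $-1\le\eta\le4$ we have, with absolute constants,
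\begin{equation}\label{front}
\begin{gathered}
\re\Sigma=m\big(4\tau-2\tau^2-\tfrac12-\eta\big)+O(1),\\
\Sigma_\eta=-m(1+i)+O(1),\qquad\re\Sigma_\tau=O(m).
\end{gathered}
\end{equation}
So $W$ is exponentially small to the right of a front, which moves from $\eta=-1/2$ to $\eta=3/2$ and back.

Let $W^0$ be the heat evolution, from time $3\theta$, of $\chi_1(\eta)\re W(3\theta)$. Here $\chi_1$ is a smooth cut-off equal to $0$ for $\eta\le-1/4$ and to $1$ for $\eta\ge0$. For large $m$, we have $|W^0|\le e^{-2n}$ and $|\partial_\xi^jW^0|\le Pe^{-2n}$ for $j\le3$. On $[3\theta,5\theta]$ we define
\[
w=\re W-W^0,\qquad\psi=\phi+w.
\]
At time $3\theta$ we have $\psi=\phi$ for $\xi\ge0$. By~\eqref{front},
\begin{equation}\label{wsmall}
|W|,\ |w|\le e^{-n}\qquad\text{if }\eta\ge2,\quad\text{or if }\eta\ge1\text{ and }\tau\ge7/4.
\end{equation}

\subsection{The wall stays ahead of the front}

Behind the front, $\psi$ changes sign. The next lemma shows that the wall never enters this region.

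\begin{lemma}\label{lem.stream}
There is an absolute choice of $m$ for which the following holds, given $\Lambda,D\ge1$, for $T$ small and $\|r_0\|\le e^{-N}$. The solution of $\dot b=-2(\psi_\xi/\psi)(t,b)$, $b(3\theta)=0$, exists on $[3\theta,5\theta]$. The pair $(b,\psi)$ is admissible, and
\[
|u|\le Ck^3,\qquad|v|\le Ck,\qquad b(5\theta)\ge4d/3.
\]
\end{lemma}

\begin{proof}
The function $\tilde\phi=\phi-W^0$ satisfies~\eqref{slow}, with $1/4$ in place of $1/2$. We set
\[
q=\frac{\re W}{\tilde\phi},\qquad\beta=\frac{2\tilde\phi_\xi}{\tilde\phi}=o(k),\qquad R=\frac{|W|}{\tilde\phi},\qquad\rho(t)=R(t,b(t)).
\]
Then $\psi=\tilde\phi(1+q)$ and $q_t=q_{\xi\xi}+\beta q_\xi$. At the wall, $2q_\xi+(\dot b+\beta)(1+q)=0$. We work on the maximal time interval on which $\rho\le1/2$ and $-d/2\le b\le3d$. In the first two steps, $C$ and $c$ are absolute.

\medskip
\textbf{The mean drift:}\quad We have $\partial_\xi\log R\le-k_1/2$ for $\eta\ge-1$. So, at $\xi=b+s$ with $s\ge0$,
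\[
|q|\le\rho e^{-k_1s/2},\qquad|q_\xi|\le Ck_1(1+s/d)\rho e^{-k_1s/2}.
\]
Let $I(t)=\int_b^\infty(2q+q^2)\,d\xi$. Then $|I|\le C/k_1=o(d)$. An integration by parts gives
\[
\dot I=\dot b-2\int_b^\infty q_\xi^2+\beta(1+q)^2\big|_{\xi=b}+2\int_b^\infty\beta(1+q)q_\xi .
\]
The last two terms are $o(k)$. By~\eqref{front}, for $0\le s\le1/k_1$ and some real phase $\alpha(t)$,
\[
q_\xi=-k_1\rho\,\Big[\re\big((1+i)e^{i\alpha-(1+i)k_1s}\big)+O(1/m)\Big].
\]
For large $m$, this yields $\int q_\xi^2\ge ck_1\rho^2$, uniformly in $\alpha$. The corrected position $\bar b=b-I$ therefore satisfies
\begin{equation}\label{drift}
\frac{d\bar b}{dt}\ge ck_1\rho^2-o(k).
\end{equation}

\medskip
\textbf{Bound on the amplitude:}\quad For $-1\le\eta\le4$, \eqref{front} and~\eqref{slow} give $|\partial_\xi\log R|\le2k_1$ and $|\partial_t\log R|\le Ck_1^2/m$. Hence $\bar\rho=R(t,\bar b)$ is comparable with $\rho$, with absolute constants. By~\eqref{drift},
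\[
\frac{d}{dt}\log\bar\rho\le k_1^2\Big(\frac Cm-c\bar\rho^2\Big).
\]
As $\bar\rho(3\theta)=o(1)$, we obtain $\rho\le C/\sqrt m$. We take $m$ so large that $\rho\le1/4$.

\medskip
\textbf{Position and controls:}\quad By~\eqref{drift}, $b(t')\ge b(t)-o(d)$ for $t'\ge t$. While $b\ge2d$, \eqref{wsmall} gives $\dot b=o(k)$. So $-o(d)\le b\le2d+o(d)$, and the maximal interval is all of $[3\theta,5\theta]$.

At $\tau=1$, we have $|W|\le\tilde\phi\le P$ at the wall, so $\re\Sigma\le o(1)$ there. By~\eqref{front}, $b(4\theta)/d\ge3/2-O(1/m)$. For large $m$, this gives $b(5\theta)\ge4d/3$.

Finally, for $\xi\ge b$, we have $\psi\ge3\tilde\phi/4$ and $|\partial_\xi^j\psi|\le Ck^j\psi$ for $j\le3$, where $C$ now depends on $m$ and $D$. The bounds on $u$ and $v$ follow from~\eqref{accel} and~\eqref{transform}.
\end{proof}

\subsection{Size of the remainder}

Put $t_0=5\theta$ and $\zeta=\xi-d$. For $\zeta>0$, we have $\psi(t_0)=1+r(t_0)+h_0$, where $h_0(\zeta)=(g+w)(t_0,d+\zeta)$. This function is defined for every $r_0\in\mathcal B$, and the map $r_0\mapsto h_0[r_0]$ is affine. We introduce the norm
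\[
\|h\|_*=\|he^{\zeta^2/40\theta}\|_{L^2(0,\infty)}.
\]

\begin{lemma}\label{lem.rem}
We have $\|h_0[0]\|_*\le Pe^{-n/20}$ and $\|h_0[r_0]-h_0[0]\|_*\le Pe^{-n/20}\|r_0\|$.
\end{lemma}

\begin{proof}
By~\eqref{tail}, $\int_{d+\zeta}^\infty|g^0(t_0)|^2\le Pe^{-n/10}e^{-\zeta^2/10\theta}$. Integrating by parts against $e^{\zeta^2/20\theta}$ gives the bound for $g^0$. The same argument applies to $g^1$.

The function $w$ does not depend on $r_0$. For $\xi\ge2d$, it is caloric, bounded by $e^{-n}$, and zero at time $3\theta$. Comparison with a complementary error function gives $|w(t_0,\xi)|\le e^{-n}e^{-(\xi-2d)^2/8\theta}$ there. Together with~\eqref{wsmall}, this yields $|w(t_0,d+\zeta)|\le e^{-n/2}e^{-\zeta^2/16\theta}$ for all $\zeta\ge0$.
\end{proof}

\section{Filtering stage and cancellation of low frequencies}\label{sec.filter}

\subsection{A moment problem}

We write $\hat h_0(\omega)=2\int_0^\infty h_0(\zeta)\cos(\omega\zeta)\,d\zeta$. The brackets $\langle\cdot,\cdot\rangle$ denote the scalar product of $H^1(t_0,T)$.

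\begin{lemma}\label{lem.moment}
There is a linear map $h_0\mapsto(\varrho,\sigma)\in L^2(0,\sqrt\lambda)\times H^1(t_0,T)$, defined for real $h_0$ with $\|h_0\|_*<\infty$, such that
\begin{equation}\label{moment}
e^{\omega^2t_0}\hat h_0(\omega)+\langle\sigma,e^{\omega^2\cdot}\rangle+\varrho(\omega)=0\qquad\text{for a.e. }\omega\in(0,\sqrt\lambda).
\end{equation}
Its norm is at most $Pe^{C_*\Lambda N}$, where $C_*$ is absolute.
\end{lemma}

\begin{proof}
We argue by duality. For real $a\in L^2(0,\sqrt\lambda)$, consider the entire function
\[
f(t)=\int_0^{\sqrt\lambda}a(\omega)e^{\omega^2t}\,d\omega,
\]
and let $M=\|a\|_{L^1}+\max_{[t_0,T]}|f|$. Then $|f(t)|\le Me^{\lambda(\re t)_+}$ and $M\le P(\|a\|_{L^2}+\|f\|_{H^1(t_0,T)})$.

\medskip
\textbf{A bound near the origin:}\quad On the slit half-plane $\Omega=\{\re t>0\}\setminus[t_0,T]$, we define, with the principal root,
\[
\Phi(t)=t\,\sqrt{\frac{t^2-t_0^2}{t^2-T^2}} .
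\]
In the open first quadrant, the fraction has its argument in $(-\pi,0)$. So $\re\Phi\ge0$ there, and by symmetry on all of $\Omega$. Moreover $\Phi(t)-t\to0$ at infinity. Thus $fe^{-\lambda\Phi}$ is bounded and holomorphic on $\Omega$, and the upper limit of its modulus is at most $M$ at every finite boundary point. The Phragm\'en--Lindel\"of principle gives $|f|\le Me^{\lambda\re\Phi}$ on $\Omega$.

For $|t|\le45\theta$ we have $|\Phi|\le C_*\theta^2/T$. Since $\lambda\theta^2/T=\Lambda N$, and $|f|\le M$ for $\re t\le0$, we obtain
\[
|f(t)|\le Me^{C_*\Lambda N}\qquad\text{for }|t-t_0|\le40\theta.
\]

\medskip
\textbf{Duality:}\quad By Cauchy's inequalities and the bound $(2j)!\ge2^j(j!)^2$,
\[
\Big|\int_0^{\sqrt\lambda}a\,e^{\omega^2t_0}\cos(\omega\zeta)\,d\omega\Big|=\Big|\sum_{j\ge0}(-1)^jf^{(j)}(t_0)\frac{\zeta^{2j}}{(2j)!}\Big|\le Me^{C_*\Lambda N}e^{\zeta^2/80\theta}.
\]
Integrating against $h_0$, we get
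\[
\Big|\int_0^{\sqrt\lambda}a\,e^{\omega^2t_0}\hat h_0\,d\omega\Big|\le Pe^{C_*\Lambda N}\|h_0\|_*\big(\|a\|_{L^2}+\|f\|_{H^1}\big).
\]
The integral on the left thus defines a bounded linear form on the closure of the space of pairs $(a,f)$ in $L^2\times H^1$. We let $-(\varrho,\sigma)$ be its Riesz representative in this closure. It depends linearly on $h_0$, and \eqref{moment} holds because $a$ is arbitrary.
\end{proof}

\subsection{Choice of the injected perturbation}

Given $\Lambda$, we fix $D$ by $D^2=20(C_*\Lambda+2)$. For $r_0\in\mathcal B$, let $(\varrho,\sigma)$ be associated with $h_0[r_0]$, and consider the affine map
\[
r_0\longmapsto\frac1\pi\int_0^{\sqrt\lambda}\varrho(\omega)\cos\big(\omega(\cdot-d)\big)\,d\omega\ \in\mathcal B.
\]
By Lemmas~\ref{lem.rem} and~\ref{lem.moment}, its value at $0$ and its linear part both have norm at most $Pe^{-2N}$. We choose $r_0$ to be its fixed point. For small $T$, we have $\|r_0\|+\|\sigma\|_{H^1}+\|h_0\|_*\le e^{-N}$. In particular, Lemmas~\ref{lem.flush} and~\ref{lem.stream} apply.

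\begin{lemma}\label{lem.filter}
The trajectory can be continued on $[t_0,2T]$, with $|u|,|v|\le1$, so that $\|y(2T,\cdot)\|_{L^\infty}\le Pe^{-\Lambda/T}$.
\end{lemma}

\begin{proof}
For $t>t_0$ and $\zeta=\xi-d>0$, we set
\[
\psi(t,\xi)=1+r(t,\xi)+\big(G(t-t_0)*h_0(|\cdot|)\big)(\zeta)+\langle\sigma,G(t-\cdot,\zeta)\rangle.
\]
The last term is smooth and caloric for $\zeta>0$, and it vanishes for $t\le t_0$. So this formula continues $\psi$ as a caloric function across $t=t_0$.

For $\zeta\ge d/4$, the second and fourth terms are at most $Pe^{-N}$, together with three space derivatives. The third term is $O(e^{-N})$ in $L^2$. It continues $g+w$, which is $O(e^{-N})$ in $L^2+L^\infty$ for $\zeta>0$ and $t_0-\theta/4\le t\le t_0$, by~\eqref{tail} and~\eqref{wsmall}. Interior estimates for the heat equation then give
\[
|\partial_\xi^j(\psi-1)|\le Pe^{-N}\qquad\text{for }j\le3,\quad\zeta\ge d/4,\quad t_0\le t\le2T.
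\]
We continue $b$ by solving $\dot b=-2\psi_\xi/\psi$. It starts at $\zeta\ge d/3$ and moves by at most $Pe^{-N}$, so it remains in this region. By~\eqref{accel} and~\eqref{transform}, $|u|+|v|\le Pe^{-N}$.

At time $2T$, relation~\eqref{moment} cancels the low frequencies:
\[
\psi(2T,\xi)-1=\frac1\pi\int_{\sqrt\lambda}^\infty e^{-2T\omega^2}\Big(e^{\omega^2t_0}\hat h_0(\omega)+\langle\sigma,e^{\omega^2\cdot}\rangle\Big)\cos(\omega\zeta)\,d\omega.
\]
The term in parentheses is $O((1+\omega^2)e^{T\omega^2})$. Hence $|\psi-1|+|\psi_\xi|\le Pe^{-\lambda T}$, and also $|\dot b(2T)|\le Pe^{-\lambda T}$. We conclude with~\eqref{transform}.
\end{proof}

\section{Parabolic stage and end of the construction}\label{sec.par}

The next lemma is a known quantitative form of local controllability (see~\cite{FG} and~\cite[Lemma 7]{R}). We recall a proof along the lines of~\cite[Section 5.2]{M14}, in order to bound $v$.

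\begin{lemma}\label{lem.local}
There is an absolute $C_0>0$ such that, for $T\le1$, any state $y_1$ with $\|y_1\|_{L^\infty}\le e^{-C_0/T}$ can be driven to zero in time $T$ with $u=0$ and $|v|\le1$.
\end{lemma}

\begin{proof}
Let $q_0(s)=\exp\big(\frac12\int_0^{|s|}y_1(1-s')ds'\big)-1$ on $[-1,1]$. We extend it to an even function on $[-3,3]$ which vanishes at $\pm3$ and has Lipschitz norm $O(\|y_1\|_{L^\infty})$. The Dirichlet heat equation on $(-3,3)$ is null controllable from $\{2<|s|<3\}$, with $L^2$ cost $e^{C/T}$~\cite{FI,FZ}. By symmetry, the control can be taken even. The controlled solution $q$ is then $O(e^{C/T}\|y_1\|_{L^\infty})$ in $W^{1,\infty}(-1,1)$, uniformly in time. For $C_0$ large, the pair $(0,1+q)$ is admissible and gives $|v|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm} (i)]
We choose $m$ as in Lemma~\ref{lem.stream}, then $\Lambda=C_0+1$, then $D$ as in Section~\ref{sec.filter}. For $T$ small, Lemma~\ref{lem.filter} allows us to use Lemma~\ref{lem.local} on $[2T,3T]$. The states match at the junctions, and concatenation preserves $H^{1/4}$. We have thus driven $y_0$ to zero in time $4T$, with
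\[
\|u\|_{L^\infty}\le C(\theta^{-2}+k^3)\le CT^{-18/7},\qquad\|v\|_{L^\infty}\le C(\theta^{-1}+k)\le CT^{-9/7}.
\]
This proves the claim for all times below a threshold independent of $y_0$. For the remaining times in $(0,1]$, we reach zero at the threshold and stay there.
\end{proof}

\section{Optimality of the exponent}\label{sec.low}

We now prove part (ii), keeping only the notation of the introduction. Fix $\delta\in(0,1/10)$ such that $y_0$ is not constant on $(2\delta,1-2\delta)$. If (ii) fails, there is a sequence of times $T\to0$, with numbers $A\ge1$ and controls driving $Ay_0$ to zero in time $T$, such that
\begin{equation}\label{contra}
a:=\|u\|_{L^\infty}=o(\theta^{-2})=o(k^3).
\end{equation}
All limits are taken along this sequence or a subsequence. We extend $y$ and $u$ by zero for $t\ge T$. Lemma~\ref{lem.frame} provides an admissible pair, which we normalize by
\[
b=0\quad\text{and}\quad\psi=1\qquad\text{for }t\ge T.
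\]
Either $|b|<\delta$ on $[0,T]$, or there is a last time $t_1$ at which $b(t_1)=\pm\delta$. We exclude the three cases in turn. Only the third one involves the exponent $18/7$.

\subsection{The wall has to move}

Assume that $|b|<\delta$ on $[0,T]$. Let $\varphi>0$ be the first Dirichlet eigenfunction of $J=(\delta,1-\delta)$. Since $\psi>0$, we have $\frac{d}{dt}\int_J\psi\varphi\ge-C\int_J\psi\varphi$. So $\int_J\psi(t)\varphi\le C$ on $[0,T]$. For $\chi\in C_c^\infty(J)$, it follows that
\[
\Big|\int\chi\,(\psi(0)-1)\Big|\le\int_0^T\!\!\int\psi|\chi''|\longrightarrow0.
\]
Thus every subinterval of $J$ contains a point, depending on $T$, at which $\log\psi(0,\cdot)\to0$.

Let $S(s)=\frac12\int_0^sy_0(1-s')ds'$. By~\eqref{transform}, $A^{-1}\log\psi(0,\xi)$ is the sum of $S(\xi-b(0))$ and an affine function of $\xi$. Using two separated subintervals, we see that these affine functions are bounded. Along a subsequence, they converge, and so does $b(0)$. The limit of the sum is continuous and has a zero in every closed subinterval of $J$, so it vanishes. Hence $S$ is affine on $(2\delta,1-2\delta)$, which contradicts the choice of $\delta$.

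\subsection{The wall cannot retreat}

Assume that $b(t_1)=\delta$ and $|b|\le\delta$ afterwards. Put $\rho=T^2$ and $t_2=t_1+\rho^2$. By~\eqref{contra}, $|\dot b|\le aT\le1/\rho$. In particular $t_2<T$.

Let $t_2\le t\le T$ and $\delta+\rho\le\xi\le1/2$. We apply~\eqref{harnack} up to time $T$ along the path $t'\mapsto\xi-\rho+\sqrt{\rho^2+t'-t}$, with radius $\sqrt{\rho^2+t'-t}$. The integral is $O(\log(1/T))$, so $\psi(t,\xi)\le P$.

At time $t_2$, this bound extends up to the wall. Indeed, Harnack's inequality for equations with a bounded potential~\cite{Li}, applied at scale $\rho$ to the function~\eqref{defz}, gives $z(t_2,s)\le Cz(t_2+\rho^2,3\rho)$ for $0\le s\le2\rho$. On this cylinder the exponential factor in~\eqref{defz} varies by a bounded ratio. Moreover $b(t_2)\ge\delta-\rho$ and $b(t_2+\rho^2)+3\rho\ge\delta+\rho$.

Now take $\gamma=e^{-\xi/\sqrt T}\chi(\xi)$, where $\chi$ is a cut-off equal to $1$ for $\xi\le1/4$ and to $0$ for $\xi\ge1/2$. By~\eqref{energy}, the quantity $\mathcal E(t)=\int_b^{1/2}\psi^2\gamma^2$ satisfies
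\[
\dot{\mathcal E}\le\frac4T\mathcal E+Pe^{-1/(2\sqrt T)},\qquad\mathcal E(t_2)\le Pe^{-\delta/\sqrt T}.
\]
Hence $\mathcal E(T)\le Pe^{-\delta/\sqrt T}$. But $b(T)=0$ and $\psi(T)=1$, so $\mathcal E(T)\ge c\sqrt T$. This is a contradiction.

\subsection{A lemma on entire functions}

For the last case, we need a quantitative counterpart of backward uniqueness on a half-line, for which see~\cite{ESS}. It will follow from the next lemma.

\begin{lemma}\label{lem.entire}
There are absolute constants $c,C>0$ with the following property. Let $0<V\le c/T$, and let $E$ be entire and real on $\R$. Write $\kappa=\alpha+i\beta$. Assume that, on the disc $|\kappa|\le1/T$, we have $|E|\le e^{2/T}$, and that $|E|\le1$ there unless $-V-|\beta|<\alpha<4T\beta^2$. Then
\[
|E(\kappa)|\le\exp\big(CT^3(|\kappa|+V)^4\big)\qquad\text{for }|\kappa|\le\frac1{40T}.
\]
\end{lemma}

\begin{proof}
By symmetry, it is enough to consider the set
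\[
\mathcal O=\Big\{\beta>0,\ -V-\beta<\alpha<4T\beta^2,\ |\kappa|<\frac1{40T}\Big\}.
\]
On $\mathcal O$, the number $\eta=(\kappa+iV)^{-1}-4T(1+i)$ satisfies $\im\eta<\re\eta<0$. So $\zeta=\eta^{-4}$ lies in the upper half-plane. Moreover, $|\zeta|$ is comparable with $(|\kappa|+V)^4$.

Let $\vartheta_R(\zeta)\in(0,\pi)$ be the angle under which $[-R,R]$ is seen from $\zeta$. It is harmonic, and it exceeds $\pi/2$ exactly when $|\zeta|<R$. It satisfies $\vartheta_R\le CR/|\zeta|$ and $\pi-\vartheta_R\le C|\zeta|/R$.

Put $B=\max_{[-V,0]}\log^+|E|$. Take for $R_1$ a large multiple of $V^4$ and for $R_2$ a small multiple of $T^{-4}$. The maximum principle on $\mathcal O$ gives
\[
\log^+|E|\le B\vartheta_{R_1}(\zeta)+\frac2T\big(\pi-\vartheta_{R_2}(\zeta)\big)\le\frac{CBV^4}{(|\kappa|+V)^4}+CT^3(|\kappa|+V)^4.
\]
We use this bound on the circle $|\kappa|=C'V$, with $C'$ a large absolute constant. The maximum principle in the enclosed disc yields $B\le B/2+CT^3V^4$, and the lemma follows.
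\end{proof}

\subsection{The wall cannot come to rest slowly}

Assume finally that $b(t_1)=-\delta$ and $|b|\le\delta$ afterwards. We set
\[
V=\epsilon k,\qquad\nu=V^2\theta=\epsilon^2N,
\]
where $\epsilon>0$ is an absolute constant to be chosen below. We will find a time near which the wall moves at the almost constant speed $V$. It must then carry a steady boundary layer of thickness $1/V$, and Lemma~\ref{lem.entire} will forbid such a thick layer.

\medskip
\textbf{A tangent line:}\quad For $t\ge t_1$, integrating $\frac{d}{dt}\dot b^2=2u\dot b$ up to the next zero of $\dot b$ gives $\dot b^2\le4a\delta$. By~\eqref{contra}, it follows that $b\le-\delta/2$ on $[t_1,t_1+2\theta]$. Since $VT\to0$, the function $b(t)-Vt$ reaches its maximum over $[t_1,\infty)$ at a time $t_*>t_1+2\theta$. There $\dot b(t_*)=V$, so $t_*<T$. We define
\[
\Gamma(t)=b(t_*)+V(t-t_*)+1/V,\qquad t_2=t_*-\theta.
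\]
On $[t_1,2T]$, we have $b+1/V\le\Gamma\le\delta+o(1)$. For $t=t_2+\tau/V^2\in[t_2,T]$, let
\[
f(\tau)=\psi(t,\Gamma(t))-1,\qquad h(\tau)=V^{-1}\psi_\xi(t,\Gamma(t)).
\]
We extend $f$ and $h$ by zero to $\tau\in\R$. The time $t_*$ corresponds to $\tau=\nu$. We also introduce two finite numbers, both at least $1$:
\[
\mu=\sup_{\tau\ge\nu/2}(1+f),\qquad M=\max\{\psi(t,\xi):t_2\le t\le T,\ \Gamma(t)\le\xi\le1/2\}.
\]

\medskip
\textbf{Consequences of positivity:}\quad Start from a point $(t,\xi)$ in the set defining $M$. Keep $\xi$ fixed until the path meets $\Gamma$ or reaches time $T$. Along this path, \eqref{harnack} applies with the radius
\[
\rho(t')=\min\big(\sqrt{t'-t_1},\ \xi-\Gamma(t')+1/V,\ 1/4\big),
\]
and $\int\rho^{-2}\le\log(T/\theta)+1+16T=o(\nu)$. If $\Gamma$ is met before time $t_2+\theta/2$, we follow it until that time, with radius $1/V$. This costs a factor $e^{C\nu}$. Therefore, for small $T$,
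\begin{equation}\label{Mmu}
M\le e^{C_1\nu}\mu,
\end{equation}
where $C_1$ is absolute and does not depend on $\epsilon$. At scale $1/V$, Harnack's inequality and the interior gradient estimate also give
\begin{equation}\label{localH}
\begin{gathered}
1+f(\tau)\le C\big(1+f(\tau')\big)\quad\text{for }0\le\tau\le\tau'\le\tau+1,\\
|h(\tau)|\le C\big(1+f(\tau+1)\big),\qquad|\psi_\xi(t,1/2)|\le CVM\quad\text{for }t\ge t_2.
\end{gathered}
\end{equation}
We fix $K=8(C_1+4)$.

\medskip
\textbf{Laplace transforms:}\quad Let $\tilde f(p)=\int fe^{-p\tau}d\tau$, and define $\tilde h$ likewise. Consider the entire function
\[
E(\kappa)=V^{-1}\Big(\tilde h(p)+\big(1+\tfrac\kappa V\big)\tilde f(p)\Big),\qquad p=\frac{\kappa(\kappa+V)}{V^2}.
\]
Let $q(t,s)=\psi(t_2+t,\Gamma(t_2)+s)-1$ and $L=1/2-\Gamma(t_2)\in[1/4,1]$. We multiply the heat equation for $q$ by $e^{-\kappa s-\kappa^2t}$, and integrate over $Vt<s<L$ and $0<t<T-t_2$. Since $q$ vanishes at the final time, we find
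\[
E(\kappa)=\int_0^Lq(0,s)e^{-\kappa s}ds+\int_0^{T-t_2}(q_s+\kappa q)(t,L)\,e^{-\kappa L-\kappa^2t}dt.
\]
Let $\kappa=\alpha+i\beta$ with $|\kappa|\le1/T$. This identity and~\eqref{localH} show that $|E|\le CM$ if $\alpha\ge4T\beta^2$. The definition of $E$ shows that $|E|\le CM$ if $\alpha\le-V-|\beta|$, because then $\re p\ge0$. It also shows that $|E|\le CMe^{2/T}$ on the whole disc. So Lemma~\ref{lem.entire} applies to $E/(CM)$.

Each $p$ with $|p|=2K$ comes from the two values $\kappa=V\big(-\frac12\pm\sqrt{p+1/4}\big)$. They are $O(\sqrt KV)$ and at least $V$ apart. By~\eqref{relations}, $T^3V^4=\epsilon^2\nu$. Solving for $\tilde f$ and $\tilde h$, we obtain
\[
|\tilde f(p)|+|\tilde h(p)|\le PM\exp(CK^2\epsilon^2\nu),
\]
with $C$ absolute. We now fix $\epsilon$ so that $CK^2\epsilon^2\le1$. By the maximum principle, for small $T$,
\begin{equation}\label{laplace}
|\tilde f(p)|+|\tilde h(p)|\le Me^{2\nu}\qquad\text{for }|p|\le2K.
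\end{equation}
The same bound holds on $i\R$, since $|f|+|h|\le CM$ and the supports have length at most $V^2T$.

\medskip
\textbf{Local averages are small:}\quad Fix a Schwartz function $\chi\ge0$ with integral $1$, positive on $[0,1]$, and with spectrum in $[-1,1]$. Let $F(\tau)=\chi(\tau)e^{-K\tau^2/\nu}$ and $\check F(p)=\int Fe^{p\tau}d\tau$. Writing $\chi$ as a Fourier integral, we see that
\[
|\check F(p)|\le C\sqrt\nu\,\exp\Big(\frac{\nu}{4K}\big((\re p)^2-(|\im p|-1)_+^2\big)\Big).
\]
For $\tau'\ge\nu/2$, we have
\[
\int f(\tau)F(\tau-\tau')\,d\tau=\frac1{2\pi i}\int_{i\R}\tilde f(p)\,e^{p\tau'}\check F(p)\,dp .
\]
We replace the segment $[-iK,iK]$ by the three other sides of the rectangle whose left side lies on $\re p=-K/2$. On the left side, the exponent in the bound for $e^{p\tau'}\check F$ is at most $-K\nu/4+K\nu/16$. On the rest of the contour it is at most $-K\nu/8$, with Gaussian decay along $i\R$. The same argument applies to $h$. By~\eqref{laplace}, \eqref{Mmu} and the choice of $K$,
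\begin{equation}\label{average}
\Big|\int fF(\cdot-\tau')\Big|+\Big|\int hF(\cdot-\tau')\Big|\le Me^{3\nu-K\nu/8}\le\mu e^{-\nu}.
\end{equation}
Since $1+f\ge0$, \eqref{localH} and~\eqref{average} give
\[
1+f(\tau')\le C\int(1+f)F(\cdot-\tau')\le C(1+\mu e^{-\nu}).
\]
Taking the supremum over $\tau'\ge\nu/2$ shows that $\mu\le C$.

Consequently, $|f|+|h|\le C$ for $\tau\ge\nu/2$. For $\tau<\nu/2$, we have $|f|+|h|\le Ce^{C_1\nu}$ and $F(\tau-\nu)\le\chi(\tau-\nu)e^{-K\nu/4}$. So this range contributes $o(1)$ to~\eqref{average} when $\tau'=\nu$. We conclude that
\begin{equation}\label{limit}
\int_{-\nu/2}^\infty f(\nu+\tau)F(\tau)\,d\tau\to0,\qquad\int_{-\nu/2}^\infty h(\nu+\tau)F(\tau)\,d\tau\to0.
\end{equation}

\medskip
\textbf{The steady layer appears:}\quad Let $Z(\tau,s)=z(t_*+\tau/V^2,s/V)$, where the integral in~\eqref{defz} starts from $t_*$. This function is positive and even in $s$. It solves
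\[
Z_\tau=Z_{ss}+\frac{u}{2V^3}|s|Z
\]
on domains which exhaust $\R^2$. By~\eqref{contra}, $a/V^3\to0$. Hence $\dot b/V\to1$ and $V(\Gamma-b)\to1$, locally uniformly in $\tau$. On the curve $s=V(\Gamma-b)$, we thus have
\[
Z=\big(1+f(\nu+\tau)\big)e^{1/2+\tau/4+o(1)}.
\]
By Harnack's inequality, the functions $Z$ are uniformly bounded on compact sets. By interior estimates, a subsequence converges locally uniformly, together with $Z_s$, to an even caloric function $Z_\infty\ge0$ on $\R^2$. Setting $\Psi=e^{-s/2-\tau/4}Z_\infty$, we obtain
\[
1+f(\nu+\tau)\to\Psi(\tau,1),\qquad h(\nu+\tau)\to\Psi_s(\tau,1).
\]

By Widder's theorem~\cite{W}, a nonnegative caloric function on $\R^2$ has the form $\int e^{\omega s+\omega^2\tau}d\varpi(\omega)$, for a nonnegative measure $\varpi$. Since $\Psi(\cdot,1)$ is bounded on $\R$, the measure associated with $Z_\infty$ is carried by $\{\pm1/2\}$. As $Z_\infty$ is even,
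\[
\Psi=c\,(1+e^{-s})\qquad\text{for some }c\ge0.
\]
This is the Cole--Hopf profile of the boundary layer found in~\cite{M14}. By dominated convergence, \eqref{limit} gives $c(1+e^{-1})=1$ and $ce^{-1}=0$, which is impossible. The proof of Theorem~\ref{thm} is complete.\qed

\section{Conclusion}

The boundary layer at an uncontrolled wall has a definite price. For non-constant data, the optimal size of $u$ in $L^\infty$ is of order $T^{-18/7}$, while the inviscid scaling gives $T^{-2}$. The same quantity $\theta^2/T^3$ governs the construction, through Lemma~\ref{lem.moment}, and the obstruction, through Lemma~\ref{lem.entire}.

Some questions remain. Our lower bound does not cover nonzero constant initial data, and we do not claim that the bound on $v$ is optimal. We also do not know the order of the cost when $u$ is measured in $L^p$ with $p<\infty$. Finally, one may ask how the cost behaves for the Navier--Stokes equations with no-slip walls, now that controllability results are available~\cite{HLZ,LLWZ}.

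\end{document}
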